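# Robust Lower Bounds for Entropic Optimality Fronts via Exact Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive planning in a Markov Decision Process (MDP) can be carried out by listing the *optimality front*, the policies that optimize the Entropic Risk Measure for some value of its parameter. This is practical when the front is small, and one may hope that large fronts require finely tuned coincidences. We show that they do not. Take any stationary MDP with rational data and any compact range of risk-averse parameters. Its fronts at all horizons are reproduced exactly, up to affine changes of the parameter and the horizon, by every member of an open set of stationary MDPs with a fixed transition graph. In particular, the front can grow exponentially with the horizon under every small perturbation of the rewards and nonzero probabilities. Fixing the graph is necessary: when all transition probabilities are positive, we prove that the front grows at most linearly for almost every reward function.

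## 1 Introduction

Planning in an MDP usually means maximizing the expected return. When rare bad outcomes matter, one prefers a criterion that looks at the lower tail. The Entropic Risk Measure (EntRM) is convenient because it retains a Bellman equation [10], but it depends on a parameter $\beta$ that is hard to choose.

Marthe, Bounan, Garivier and Vernade [11] avoid this choice. They compute the optimal policies for all $\beta\le 0$, which they call the *Optimality Front*, and then select among them according to the criterion of interest. The cost of their algorithm, DOLFIN, is governed by the number of *breakpoints*, the values of $\beta$ where the optimal policy changes. Their upper bound on this number is exponential in the horizon, while their empirical estimate is linear.

A worst-case example would not settle which of the two is representative. Exponential examples in parametric optimization often rely on exact equalities between coefficients, and such equalities disappear when the data are perturbed. It is therefore natural to expect a polynomial bound outside a negligible set of models.

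We prove that no such bound exists for stationary MDPs with a given transition graph. Our main result is a universality theorem: any front of a rational MDP, however degenerate, has an exact copy that no small perturbation can destroy (Sec. 3). This gives an open set of MDPs whose breakpoints are exponentially dense in a prescribed interval. We then prove that linear growth does hold, for almost all rewards, when every transition has positive probability (Sec. 4). Complete proofs are in the appendix.

## 2 The Optimality Front

### 2.1 Entropic risk in MDPs

We use the model of [11]. A stationary MDP is a tuple $\mathcal M=(\mathcal X,\mathcal A,p,r,p_1)$ with finitely many states and actions, deterministic rewards $r(x,a)\in[-1,1]$ and initial distribution $p_1$. We keep $\mathcal M$ fixed and let the horizon $H$ vary. Policies are deterministic and may depend on time. The return of a policy $\pi$ is $R^\pi$.

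**Entropic Risk Measure.** Let $\mathrm{EntRM}_\beta[X]=\beta^{-1}\log\mathbb E[e^{\beta X}]$, with $\mathrm{EntRM}_0=\mathbb E$. For $\beta<0$, maximizing $\mathrm{EntRM}_\beta[R^\pi]$ amounts to computing

$$W_H(\beta)=\min_\pi \mathbb E[e^{\beta R^\pi}]=\sum_x p_1(x)W_H(x;\beta).$$

Here $W_0(x;\beta)=1$ and

$$W_{k+1}(x;\beta)=\min_a\ e^{\beta r(x,a)}\sum_y p(y\mid x,a)\,W_k(y;\beta). \tag{1}$$

The index $k$ counts the steps that remain. The optimal entropic value is $V_k=\beta^{-1}\log W_k$.

**Breakpoints.** A parameter $\beta<0$ is a *breakpoint* if no single policy is optimal on a neighborhood of it. We write $B(H)$ for the number of breakpoints. As in [11], the front consists of the policies that are optimal on some open interval, and policies with the same return distribution are identified.

The breakpoints are exactly the points where $W_H$ is not analytic. Indeed, $W_H$ is the minimum of finitely many entire functions. If it is analytic at $\beta$, it agrees with one of them on a set accumulating at $\beta$, hence on a neighborhood. Distinct analytic pieces of $W_H$ correspond to distinct return distributions.

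### 2.2 Known bounds and perturbations

**Size of the front.** Proposition F.1 of [11] gives $B(H)\le n|\mathcal A|^{2|\mathcal X|H}$, where $n$ is the number of possible returns. For a fixed MDP this is $e^{O(H)}$. The empirical cost estimate in their Section 4.2 corresponds to $B(H)$ of order $|\mathcal X|H$. Bäuerle, Pitera and Stettner [2, 3] study stability in $\beta$ for the average and discounted criteria.

We know of no published superlinear lower bound on $B(H)$. For the related Pareto curve of two reachability objectives, Etessami et al. [9] obtain $|\mathcal X|^{\Omega(\log|\mathcal X|)}$ vertices from Carstensen's parametric shortest paths [4]. Balaji et al. [1] simulate arithmetic programs by value iteration. Both constructions use exactly specified probabilities.

**Perturbations.** The closest earlier work on robustness is that of Christ and Yannakakis [5]. Their lower bounds for policy iteration withstand all inverse-polynomial perturbations that preserve the transition graph. We adopt their model, except that zero rewards may also be perturbed.

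**Definition 2.1.** A *$\delta$-perturbation* of $\mathcal M$ is a stationary MDP with the same states, actions, initial distribution and transition supports, in which every reward and every transition probability has changed by at most $\delta$.

Our difficulty is that $\delta$ must stay fixed as $H$ grows. An exponential front contains exponentially short intervals, so it cannot be protected by making the optimality gaps larger than the perturbation. The effects of the perturbation have to cancel exactly.

## 3 A Universality Theorem for the Optimality Front

**Theorem 3.1 (Universality).** *Let $\mathcal M$ be a stationary MDP with rational rewards and probabilities, $J\subset(-\infty,0)$ a compact interval, and $\varepsilon>0$. There are a stationary MDP $\mathcal M^\star$, a radius $\delta>0$ and positive integers $C,C_0$ with the following property.*

*For every $\delta$-perturbation $\mathcal M'$ of $\mathcal M^\star$, there is an increasing affine map $\psi:J\to(-\infty,0)$ with $|\psi(\beta)-\beta|\le\varepsilon$ such that*

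$$W^{\mathcal M'}_{CH+C_0}(\beta)=a_H(\beta)+b_H(\beta)\,W^{\mathcal M}_H(\psi(\beta))\qquad\text{for all }H\ge1,\ \beta\in J. \tag{2}$$

*The functions $a_H,b_H$, which depend on $\mathcal M'$, are entire, and $b_H>0$ on $J$.*

Thus an interior point $\beta$ of $J$ is a breakpoint of $\mathcal M'$ at horizon $CH+C_0$ if and only if $\psi(\beta)$ is a breakpoint of $\mathcal M$ at horizon $H$. The map $\psi$ is the same for all $H$. The perturbation can only translate and rescale these fronts.

### 3.1 Exponential fronts on an open set

It now suffices to find one large front, however fragile. We use the iterated tent map, a standard device in lower bounds for deep networks [12].

**Proposition 3.2.** *There is a rational stationary MDP with eight states and two actions whose breakpoints at each horizon $H\ge3$ are exactly*

$$\log\bigl(i/2^{H-3}\bigr),\qquad 0<i<2^{H-3}.$$

*The $2^{H-3}$ resulting intervals carry distinct return distributions.*

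**Corollary 3.3.** *For every compact interval $J\subset(-\infty,0)$ of positive length, there are a stationary MDP and constants $\delta,c,H_0>0$ such that, for every $\delta$-perturbation and every $H\ge H_0$:*

1. *every subinterval of $J$ of length $e^{-cH}$ contains a breakpoint;*
2. *the front contains at least $e^{cH}$ distinct return distributions.*

On this open set $B(H)=e^{\Theta(H)}$. The exponential dependence on $H$ in the bound of [11] therefore remains necessary after discarding any null or nowhere dense set of parameters on the given graph.

The corollary also limits the search for breakpoints. Theorem 4.3 of [11] certifies an interval around $\beta$ on which the optimal policy is unchanged. Here every such interval in $J$ is exponentially short, whatever certificate is used. Moreover, once $H\ge\max\{H_0,\,c^{-1}\log(1/\varepsilon)\}$, any list locating all breakpoints in $J$ to accuracy $\varepsilon$ has $\Omega(|J|/\varepsilon)$ entries, the order of a uniform grid.

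### 3.2 How the perturbation cancels

The proof of Theorem 3.1 combines three ideas.

**Decisions become choices of order.** The agent holds a hand of cards, each naming a move of the MDP. It is dealt more cards at random and must eventually play them all. The simulated state is stored in the cards not yet played, and a decision only changes the order of play. The total reward of the cards does not depend on this order, whatever their perturbed values. A similar order independence underlies the abelian property of Diaconis and Fulton [6].

**The clock enforces the rules.** We cannot store the hand in the state, because different states would be perturbed differently. Instead, we choose the durations of the moves so that the remaining time, modulo a large period, records the hand. Random audits then make it strictly suboptimal to play a card that one does not hold.

**One unknown coin supplies all coefficients.** The only randomness left in the simulation is a coin with two unknown exponential weights. As in von Neumann's procedure for a biased coin [13], words of the same length with the same number of ones have equal weight. Counting such words produces exact transition probabilities. Varying the number of ones produces exact rewards, with the ratio of the two weights acting as the exponential of a risk parameter.

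## 4 Linear Growth under Positive Transitions

Could Corollary 3.3 also withstand perturbations that create new transitions? The next result shows that it cannot. When all transition probabilities are positive, the long-run Bellman equation

$$g_\beta+v_\beta(x)=\max_a\bigl\{r(x,a)+\mathrm{EntRM}_\beta[v_\beta(X')]\bigr\},\qquad X'\sim p(\cdot\mid x,a), \tag{3}$$

determines $v_\beta$ up to an additive constant. Call $\beta\le0$ a *long-run tie* if some state has two maximizing actions in (3).

**Theorem 4.1.** *Fix a transition kernel whose entries are all positive. For Lebesgue-almost every reward function, the number $K$ of long-run ties is finite and*

$$B(H)\le KH+O(1),$$

*where the additive constant does not depend on $H$.*

Convergence of value iteration confines the late action changes to neighborhoods of the long-run ties. This alone allows many changes per step, since each step inherits the switches of the previous ones. We show that the competing action's advantage is strictly monotone in $\beta$ near a tie, whatever those switches were. The reason is the following identity.

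**Lemma 4.2 (Time reversal).** *Let $e$ be the indicator column vector of a state $x_0$. Let $P$ and $P+ed^\top$ be positive stochastic matrices, and let $\mu$ be the stationary distribution of $P$. For any $\theta_j\in\{0,1\}$, put*

$$P_j=P+\theta_jed^\top,\qquad w_0=0,\qquad w_{j+1}=P_jw_j+\theta_je.$$

*Then, for every $k$,*

$$1+d^\top w_k=\frac{(\mu P_0P_1\cdots P_{k-1})(x_0)}{\mu(x_0)}.$$

The left side approximates the normalized derivative of the advantage. The right side is a ratio of probabilities for a chain that uses the decisions in reverse order, so it is bounded away from zero.

## 5 Limitations and Discussion

**Size of the construction.** The MDP $\mathcal M^\star$ is at least exponentially larger than $\mathcal M$, and the constants $c$ and $\delta$ are tiny. Our lower bound restricts what can be proved about generic models. It does not predict the behavior of DOLFIN on small benchmarks.

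**Exact and approximate planning.** Neighboring policies in our examples have extremely close entropic values. The results concern the front and its breakpoints, and do not rule out small sets of nearly optimal policies.

**Scope.** The perturbations are stationary, as is the model. Our argument does not apply when rewards are perturbed independently at each time step. We also do not classify the graphs between the two cases studied here.

## 6 Conclusion

On a prescribed transition graph, genericity does not make the Optimality Front small. Every rational front has an exact copy on an open set of MDPs, including fronts of exponential size. With positive transitions, almost every front grows at most linearly. A subexponential guarantee for generic stationary MDPs must therefore make some assumption on the transition graph.

---

## A Proof of Theorem 3.1

We allow the action set to depend on the state. To obtain a common action set, pad each state with copies of one of its deterministic actions. After a perturbation, only the copy with the largest reward matters.

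Add to $\mathcal M$ a state $x_0$ with reward $0$ and transition law $p_1$, so that $W_H(\beta)=W_{H+1}(x_0;\beta)$. Since the rewards are rational, we can write

$$r(x,a)=r_0+\lambda g(x,a)$$

with nonnegative integers $g(x,a)$ and an arbitrarily small $\lambda\in(0,1)$. Fix $\lambda$ so that

$$0.9\,e^{\beta/4}+0.1\,e^{-\lambda\beta}<1\qquad\text{for all }\beta\in J. \tag{4}$$

Let $Q$ be a common denominator of the transition probabilities.

### A.1 From the MDP to a coin game

A *coin game* consists of a finite set $I$ and nonempty successor sets $S_0(i),S_1(i)\subset I$ for each $i\in I$. It has two distinguished elements $\bot,\top$, with $S_c(\bot)=\{\bot\}$ and $S_c(\top)=\{\top\}$ for $c\in\{0,1\}$. For $\zeta>0$, define

$$(\mathcal L_\zeta X)(i)=\min_{j\in S_0(i)}X(j)+\zeta\min_{j\in S_1(i)}X(j).$$

A vector $X$ is *admissible* if $X(\bot)=0$, $X(\top)=1$ and $X(i)\ge1$ for all other $i$.

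**Lemma A.1.** *There are a coin game with $\mathcal X\subset I$ and an integer $\kappa$ such that, for every admissible $X$, $k\ge1$, $\beta<0$ and $\zeta=e^{\lambda\beta}$,*

$$(\mathcal L_\zeta^{\kappa k}X)(x)=(Q\zeta e^{-\beta r_0})^k\,W_k(x;\beta)\qquad(x\in\mathcal X).$$

*Proof.* Take $\kappa-1\ge\max\{Q,\ 2+\max g\}$. For each $(x,a)$, at least $Q$ binary words of length $\kappa-1$ have exactly $g(x,a)+1$ ones. For each $y$, label $Qp(y\mid x,a)$ of these words by $y$. Label all remaining words of length $\kappa-1$ by $\bot$.

Let $I$ consist of $\mathcal X$, $\bot$, $\top$ and the triples $(x,a,\mathbf b)$, where $\mathbf b$ is a word of length less than $\kappa-1$. Set

$$S_0(x)=\{(x,a,\emptyset):a\in\mathcal A\},\qquad S_1(x)=\{\bot\},\qquad S_c(x,a,\mathbf b)=\{(x,a,\mathbf bc)\},$$

where a triple with a word of length $\kappa-1$ stands for its label.

Start from $X_0=\mathbf 1_{I\setminus\{\bot\}}$ and put $X_n=\mathcal L_\zeta^nX_0$. Then $X_n(\bot)=0$, and $\kappa$ iterations give

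$$X_{n+\kappa}(x)=\min_a\ Q\zeta^{g(x,a)+1}\sum_yp(y\mid x,a)X_n(y).$$

Comparing with (1) proves the formula for $X_0$.

Now add $\top$ to $S_c(i)$ for every $i\ne\bot$. This changes no $X_n$, because $X_n(i)\le(1+\zeta)^n=X_n(\top)$. After this addition, the minimum of an admissible vector over a successor set is $0$ if the set contains $\bot$, and $1$ otherwise. Hence $\mathcal L_\zeta X=X_1$ for every admissible $X$. ∎

### A.2 From the coin game to a card game

Define an acyclic digraph $G$ with two *hubs* $o^+,o^-$ and *inner nodes* $s,s',t,t',u_i,v_i$ for $i\in I$. Its inner edges are

$$su_i,\quad u_it,\quad u_iv_j,\quad s'v_j,\quad v_jt'\qquad(i,j\in I).$$

Its hub edges are $e_0=o^+o^-$, and $o^+x$ and $xo^-$ for every inner node $x$.

A *hand* is a multiset of edges, viewed as a nonnegative integer vector. Its boundary $\partial h$ is out-degree minus in-degree. A *lap* is a path from $o^+$ to $o^-$. We use flow decomposition [8]: in an acyclic graph, a hand with boundary $m(\mathbf 1_x-\mathbf 1_y)$ is a sum of $m$ paths from $x$ to $y$.

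For each coin value $c$ we define four *deals*. Their inner edges are listed below, with $k,l$ ranging over $I$.

| Phase | Inner edges dealt | Hand before | Hand after |
|---|---|---|---|
| 1 | all $u_kv_l$ with $l\in S_c(k)$; all $v_lt'$ | $s\,u_i\,t$ | $s\,u_i\,v_j\,t'$, with $j\in S_c(i)$ |
| 2 | all $s'v_l$ | $s\,u_i\,v_j\,t'$ | $s'\,v_j\,t'$ |
| 3 | all $su_l$; all $u_lv_l$ | $s'\,v_j\,t'$ | $s\,u_j\,v_j\,t'$ |
| 4 | all $u_lt$ | $s\,u_j\,v_j\,t'$ | $s\,u_j\,t$ |

The boundaries of the hands in the table do not depend on $i,j$. Complete each deal $E$ with hub edges so that

$$\partial E=m(\mathbf 1_{o^+}-\mathbf 1_{o^-})+\partial(\text{hand after})-\partial(\text{hand before}). \tag{5}$$

To do this, first correct the boundary at each inner node. Then add copies of $e_0$ so that the same $m\ge1$ serves for all eight deals.

Suppose a player holds a hand from the third column, receives $E$, and removes $m$ laps. *The possible remainders are exactly those in the fourth column.* Indeed, by (5) the remainder is a single path with the prescribed inner endpoints. Such a path uses no hub edge, and the table lists all those that are available. Conversely, setting aside any listed path leaves a hand with boundary $m(\mathbf 1_{o^+}-\mathbf 1_{o^-})$, which is a sum of $m$ laps.

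The *card game* has stages $\tau_0$ and $(c,l)$, for $c\in\{0,1\}$ and $1\le l\le4m$. At each stage the player removes one lap $\gamma\le h$ from the current hand $h$. A *continuation* $\alpha$ then adds a multiset $E_\alpha$ and leads to a stage $\tau_\alpha$:

- Stage $\tau_0$ has two continuations, one for each $c$. They add the first deal for $c$ and lead to $(c,1)$.
- Stage $(c,l)$ with $l<4m$ leads to $(c,l+1)$. It adds the next deal if $m$ divides $l$, and nothing otherwise.
- Stage $(c,4m)$ adds $e_0$ and leads to $\tau_0$.

A *round* has $M=4m+1$ stages. Let $h_i$ be the path $s\,u_i\,t$ plus $e_0$. Its only lap is $e_0$. The preceding discussion proves the following.

**Lemma A.2.** *A round started at $(\tau_0,h_i)$ with coin value $c$ can be completed, and its possible final hands are exactly the $h_j$ with $j\in S_c(i)$.*

Some choices of laps may leave the player unable to finish the round. A *position* is any pair $(\tau,h)$ reachable from some $(\tau_0,h_i)$, including such dead ends. There are finitely many positions, and $\partial h$ depends only on $\tau$.

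### A.3 From the card game to the MDP $\mathcal M^\star$

**Audits.** Extend $G$ to a graph $\bar G$ by adding nodes $f_1,f_2,\omega$. For $\nu\in\{1,2\}$, add the edge $f_\nu\omega$, and the edges $f_\nu x$ and $xf_\nu$ for every node $x$ of $G$.

For each stage $\tau$, choose a multiset $F_{\tau,\nu}$ of edges incident with $f_\nu$, containing each of them at least once, such that

$$\partial(h-\gamma+F_{\tau,\nu})=\mathbf 1_{f_\nu}-\mathbf 1_\omega$$

for every position $(\tau,h)$ and lap $\gamma\le h$. This is possible because $\partial(h-\gamma)$ depends only on $\tau$. The multigraph $h-\gamma+F_{\tau,\nu}$ is connected, so it has an Euler trail from $f_\nu$ to $\omega$.

**Moves and ledgers.** Let $\mathcal C$ be the set of stages and edges of $\bar G$. A *ledger* is a vector in $\mathbb Z^{\mathcal C}$, and we identify the elements of $\mathcal C$ with basis vectors. Ledgers are used in the analysis and are not part of the state.

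The nodes of $\bar G$ are states of $\mathcal M^\star$. They are linked by the following *moves*.

- Each edge $e=xy$ is a deterministic action from $x$ to $y$, with ledger change $-e$.
- At $o^-$ there is one *stage action* for each stage $\tau$. For each $\nu$, with probability $0.45$ it results in an *audit*, which leads to $f_\nu$ with ledger change $F_{\tau,\nu}-\tau$. The remaining probability $0.1$ is divided equally among the continuations $\alpha$ of $\tau$. These lead to $o^+$ with ledger change $E_\alpha+\tau_\alpha-\tau$.

Let $N_0$ bound the $1$-norms of all these changes and of all the vectors $h+\tau$ and $h-\gamma+F_{\tau,\nu}$.

**Durations.** We introduce an integer $N>N_0$, which will be taken large. Nothing defined so far depends on it. Put

$$D=2NN_0+1,\qquad \ell=(D,D^2,\dots,D^{|\mathcal C|})\in\mathbb Z^{\mathcal C},\qquad T=D^{|\mathcal C|+2}.$$

By uniqueness of balanced expansions in base $D$,

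$$\text{on }\{\|z\|_\infty\le NN_0\},\quad |\ell\cdot z|\le T/4\ \text{ and }\ z\mapsto \ell\cdot z\bmod T\text{ is injective.} \tag{6}$$

An edge $e$ takes $\ell_e$ steps. An outcome of a stage action with ledger change $d$ takes $T-\ell\cdot d\in[3T/4,5T/4]$ steps. Each move is implemented by its own chain of new single-action states.

The first step of each move has *running reward* $-2/N$. The second step of the continuation of $\tau_0$ for coin value $0$ has running reward $-\lambda$. Unless stated otherwise, all other running rewards are zero.

Suppose the remaining time is $\ell\cdot z+nT$ when the ledger is $z$. We call $n$ the *level*. This form is preserved by every completed move. Edges keep the level, and stage actions lower it by one.

**Prizes.** Place $\omega$ on a deterministic cycle of length $T$ with no exit. At $o^+$, add an action *quit* that enters a chain of $T$ new states. The last of these is absorbing, with running reward $-2/N$. Steps on this cycle and this chain are not counted as moves.

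Put $z_i=h_i+\tau_0$ and $k_i=\ell\cdot z_i$. By (6), the $k_i$ are distinct and at most $T/4$. Define a prize function $\phi$ by $\phi(\omega)=1$, and give the state reached $k_i$ steps after quitting the prize

$$\phi_\bot=1,\qquad\phi_\top=0.9,\qquad\phi_i=0.8\quad(i\ne\bot,\top).$$

All other prizes are zero.

The reward of a step from $x$ to $x'$ is its running reward plus $\phi(x')-\phi(x)$. This depends only on the state and action, since random transitions lead to states without a prize. It lies in $[-1,1]$. From a state without a prize, the return is the sum of the running rewards plus the prize of the final state. The initial state of $\mathcal M^\star$ is $o^+$.

### A.4 Optimal policies follow the rules

Set $\delta=1/(4NT)$, and fix any $\delta$-perturbation $\mathcal M'$ and any $\beta\in J$. Write $W',V'$ for its optimal values. We count the perturbation of the rewards as part of the running rewards.

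Subtract from all rewards the mean running reward of the cycle through $\omega$. This multiplies $W'_k$ by a positive entire function of $\beta$, which does not affect the form of (2). The cycle now has total reward exactly zero, and each running reward is within $2\delta$ of its original value.

Write $\rho_e$, $\rho_{\tau,\nu}$ and $\rho_\alpha$ for the total running rewards of the moves. They lie in $[-3/N,-1/N]$, apart from the additional $-\lambda$ for coin value $0$. An unfinished move, any time on the cycle, or any time after quitting contributes at most $1/N$. Write $q_{\tau,\nu}$ and $q_\alpha$ for the perturbed probabilities. For large $N$ we have $q_{\tau,\nu}\ge0.449$.

Consider a trajectory starting at $o^+$ or $f_\nu$, with a ledger $z$ satisfying $\|z\|_1\le N_0$ and remaining time $\ell\cdot z+nT$. Say that it *wins* if it ends on a positive prize after fewer than $N$ moves. Since $N$ moves cost at least $1$, its return is at most $\mathbf 1_{\rm win}+1/N$. Jensen's inequality gives, for every policy,

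$$\mathrm{EntRM}_\beta[R^\pi]\le\Pr(\text{win})+1/N. \tag{7}$$

Along a winning trajectory the ledger stays in the range of (6). Consequently:

> $(*)$ A winning trajectory either reaches $\omega$ with ledger $0$, or quits at level $0$ with ledger $z_i$ for some $i$.

The sum of the stage coordinates of the ledger decreases by one at each audit and is unchanged by other moves. Once this sum is $0$, a win requires reaching $\omega$ with ledger $0$ and no further audit.

**Lemma A.3.** *For large $N$, the following hold.*

1. *Let $(\tau,h)$ be a position, $\gamma\le h$ a lap, and $z=h-\gamma+F_{\tau,\nu}$. For every $n\ge0$, $V'_{\ell\cdot z+nT}(f_\nu)=1+\rho\cdot z$.*
2. *$V'_{k_i}(o^+)$ does not depend on $\beta$ and is within $1/N$ of $\phi_i$.*
3. *Start at $o^+$ with ledger $h+\tau$ at level $n\ge1$, where $(\tau,h)$ is a position. Call a policy legal if it starts with a lap $\gamma\le h$ followed by the stage action $\tau$. Every other policy has value at most $0.6+1/N$.*

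*Proof.* (1) Following an Euler trail and then the cycle gives the return $1+\rho\cdot z\ge1-3N_0/N$. A policy that uses no stage action has a deterministic trajectory. If this trajectory wins, then by $(*)$ it uses exactly the edges of $z$ and has the same return. Otherwise its return is at most $1/N$. A policy that uses a stage action is audited, and so loses, with probability at least $0.898$. By (7) it is worse.

(2) No stage action can be completed in $k_i\le T/4$ steps. By $(*)$, a winning trajectory must therefore quit with some ledger $z_j$ after playing only edges. Then $z_j\le z_i$. These nonnegative vectors have the same $1$-norm, so they are equal and no edge was played. Quitting immediately is thus the only way to win, and it is optimal. Its return is deterministic and within $1/N$ of $\phi_i$.

(3) By $(*)$, a policy that uses no stage action cannot win. Any other policy follows a deterministic walk in $\bar G$ from $o^+$ to $o^-$, with edge multiset $\gamma$, and then uses its first stage action $\tau'$. After audit $\nu$ its ledger is

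$$h+\tau-\gamma-\tau'+F_{\tau',\nu}.$$

Suppose this vector is nonnegative for both values of $\nu$. Then $\tau'=\tau$. Since $F_{\tau,1}$ and $F_{\tau,2}$ have disjoint supports, also $\gamma\le h$. The walk lies in the acyclic graph $G$, so it is a lap and the policy is legal.

For a policy that is not legal, one of the audits therefore leaves a negative coordinate. Edges cannot increase it. To win after that audit, the policy must use another stage action and escape a second audit. Its overall winning probability is at most $1-0.449\cdot0.898<0.6$. Apply (7). ∎

### A.5 The exact recursion

For a position $(\tau,h)$, define

$$Y_n(\tau,h)=e^{-\beta\rho\cdot h}\,W'_{\ell\cdot(h+\tau)+nT}(o^+;\beta).$$

For $n\ge1$, apply (1) up to the end of the first stage action and use Lemma A.3. This gives

$$Y_n(\tau,h)=\min\Bigl\{Z_n(\tau,h),\ \min_{\text{laps }\gamma\le h}\Bigl[A_\tau+\sum_\alpha w_\alpha\,Y_{n-1}(\tau_\alpha,h-\gamma+E_\alpha)\Bigr]\Bigr\}. \tag{8}$$

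The sum is over the continuations of $\tau$, an empty minimum is $+\infty$, and

$$A_\tau=\sum_\nu q_{\tau,\nu}\,e^{\beta(1+\rho_{\tau,\nu}+\rho\cdot F_{\tau,\nu})},\qquad w_\alpha=q_\alpha\,e^{\beta(\rho_\alpha+\rho\cdot E_\alpha)}.$$

The reward $\rho\cdot\gamma$ of the lap has cancelled against its removal from the hand. Thus **$A_\tau$ and $w_\alpha$ depend on neither $h$ nor $\gamma$**. The term $Z_n$ accounts for the policies that are not legal. For large $N$,

$$Z_n(\tau,h)\ge e^{\beta(0.6+(1+3N_0)/N)}\ge e^{0.7\beta}.$$

Put $\theta=e^{0.75\beta}$, so that $\theta<Z_n$. As $N\to\infty$, uniformly over $\beta\in J$ and over the perturbations,

$$A_\tau=0.9e^\beta+o(1),\qquad \sum_\alpha w_\alpha\le0.1e^{-\lambda\beta}+o(1).$$

By (4), for large $N$ every stage satisfies

$$A_\tau+\theta\sum_\alpha w_\alpha\le\theta. \tag{9}$$

Let $y_n(i)=Y_{nM}(\tau_0,h_i)$. By Lemma A.3(2), $y_0(i)=e^{\beta\phi_i'}$ for constants $\phi'_i=\phi_i+o(1)$. Hence, for large $N$,

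$$y_0(\bot)<y_0(\top)<y_0(i)\le\theta\qquad(i\ne\bot,\top). \tag{10}$$

Let $w^{(c)}$ be the product of the $M$ weights $w_\alpha$ along a round with coin value $c$.

**Lemma A.4.** *There is an entire function $A$ of $\beta$ such that, for all $n\ge0$ and $i\in I$,*

$$y_{n+1}(i)=A+w^{(0)}\min_{j\in S_0(i)}y_n(j)+w^{(1)}\min_{j\in S_1(i)}y_n(j)\ \le\ \theta. \tag{11}$$

*Proof.* Assume inductively that $y_n\le\theta$, which holds for $n=0$ by (10). Fix $c$. Each stage $(c,l)$ has a single continuation $\alpha$, and we set $\Phi_l(y)=A_{(c,l)}+w_\alpha y$. These maps are increasing. By (9), they send $(0,\theta]$ into itself.

Unroll (8) from stage $(c,1)$ to the end of the round. The result is a minimum of terms of two kinds. Completed rounds contribute

$$\Phi_1\circ\cdots\circ\Phi_{4m}(y_n(j)),$$

and by Lemma A.2 exactly the indices $j\in S_c(i)$ occur. Interrupted rounds contribute $\Phi_1\circ\cdots\circ\Phi_l(Z)$, with $0\le l<4m$ and $Z>\theta$. Since

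$$\Phi_{l+1}\circ\cdots\circ\Phi_{4m}(y_n(j))\le\theta<Z,$$

every term of the second kind exceeds every term of the first kind. The value at stage $(c,1)$ is therefore $\Phi_1\circ\cdots\circ\Phi_{4m}(\min_{S_c(i)}y_n)$, which is at most $\theta$.

Substitute these two values in (8) at $(\tau_0,h_i)$, whose only lap is $e_0$. By (9), the legal term is at most $\theta$, so it attains the minimum. Expanding the affine maps gives (11). ∎

**End of the proof.** The ratio of the two weights has the form

$$\zeta=w^{(1)}/w^{(0)}=\vartheta e^{\lambda'\beta},$$

with $\vartheta,\lambda'$ independent of $\beta$. As $N\to\infty$, we have $\vartheta\to1$ and $\lambda'\to\lambda$, uniformly over the perturbations. Define

$$\psi(\beta)=(\lambda'\beta+\log\vartheta)/\lambda,$$

so that $\zeta=e^{\lambda\psi(\beta)}$. Fix $N$ large enough for all the preceding estimates, and for $\psi$ to be increasing, negative and within $\varepsilon$ of the identity on $J$.

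Normalize the values by

$$X_n(i)=\frac{y_n(i)-y_n(\bot)}{(w^{(0)})^n\,\bigl(y_0(\top)-y_0(\bot)\bigr)}.$$

By (10), $X_0$ is admissible. By (11), $X_{n+1}=\mathcal L_\zeta X_n$. Lemma A.1 with $n=\kappa(H+1)$ now gives

$$y_n(x_0)=y_n(\bot)+(w^{(0)})^n\bigl(y_0(\top)-y_0(\bot)\bigr)\bigl(Q\zeta e^{-\psi(\beta)r_0}\bigr)^{H+1}\,W_H^{\mathcal M}(\psi(\beta)).$$

The coefficient of $W^{\mathcal M}_H$ is entire and positive on $J$. The function $y_n(\bot)$ also extends to an entire function, since $y_{n+1}(\bot)=A+(w^{(0)}+w^{(1)})y_n(\bot)$.

Finally, $W'_{k_{x_0}+nMT}(o^+;\beta)=e^{\beta\rho\cdot h_{x_0}}y_n(x_0)$. This proves (2) with $C=\kappa MT$ and $C_0=C+k_{x_0}$. ∎

## B Proofs for Section 3.1

### B.1 Proof of Proposition 3.2

The states are $x,y,w,e_+,e_-,e'_+,e'_-$ and an absorbing state. State $e_\pm$ pays $\pm1$ and moves to $e'_\pm$, which pays $\mp1$ and moves to the absorbing state. All other rewards are zero. The initial distribution is uniform on $\{x,y\}$. The two actions coincide except at $x$, and the remaining transitions are as follows.

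| From | Next state |
|---|---|
| $x$, first action | $x$ or $w$, each with probability $1/2$ |
| $x$, second action | $y$ or $w$, each with probability $1/2$ |
| $y$ | $x$, $y$, $e_+$ with probabilities $1/4$, $1/4$, $1/2$ |
| $w$ | $w$, $e_-$, absorbing with probabilities $1/8$, $1/8$, $3/4$ |

Put $z=e^\beta\in(0,1)$ and $U_k=(W_k-1)/(z^{-1}-1)$. Then $U_1(e_-)=1$, $U_1(e_+)=-z$, and $U_k(e_\pm)=0$ for $k\ne1$. It follows that $U_2(x)=0$, $U_2(y)=-z/2$, and $U_k(w)=8^{1-k}$ for $k\ge2$. For $k\ge2$, (1) reads

$$U_{k+1}(x)=\tfrac12\min\{U_k(x),U_k(y)\}+\tfrac128^{1-k},\qquad U_{k+1}(y)=\tfrac14\bigl(U_k(x)+U_k(y)\bigr).$$

In particular, $U_k(x)$ and $U_k(y)$ are concave and piecewise affine in $z$. The rescaled difference $t_k=2\cdot8^{k-2}(U_k(x)-U_k(y))$ satisfies

$$t_2=z,\qquad t_{k+1}=1-2|t_k|.$$

By induction, for $k\ge3$ the function $t_k$ interpolates linearly between the alternating values $1,-1,1,\dots$ at the points $i/2^{k-3}$.

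Away from the points $i/2^{H-3}$, the signs of $t_2,\dots,t_{H-1}$ are locally constant, so $U_H(x)$ and $U_H(y)$ are locally affine. At each such point in $(0,1)$, their difference has a kink, so at least one of them does. Both are concave, so their sum has a kink too. This identifies the breakpoints. The pieces of the concave sum have distinct slopes, so the return distributions are distinct. ∎

### B.2 Proof of Corollary 3.3

Apply Theorem 3.1 to the MDP above with $\varepsilon=|J|/4$. Then $\psi$ has slope at least $1/2$, and $\psi(J)$ lies in a fixed bounded set. At horizon $Cn+C_0$, the breakpoints therefore cut $J$ into intervals of length $O(2^{-n})$, uniformly over the perturbations. By (2), these intervals carry distinct analytic pieces.

To cover all horizons, add a chain of $C$ new states with zero rewards leading to $o^+$, and start uniformly on this chain. For any perturbation and any $H>C$, the optimal exponential value is

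$$\frac1C\sum_{j=1}^{C}e^{\beta\eta_j}\,W'_{H-j}(o^+;\beta)$$

for some constants $\eta_j$. For large $H$, one index satisfies $H-j=Cn+C_0$, with $n=H/C-O(1)$.

An optimal policy must attain every term of this sum. The breakpoints of the selected term are therefore breakpoints of the whole MDP. For the same reason, no policy is optimal on open subintervals of two different pieces of that term. Both conclusions follow for any positive $c<(\log2)/C$ and large $H$. ∎

## C Proofs for Section 4

### C.1 Proof of Lemma 4.2

Let $s_k=1+d^\top w_k$. Then $w_{j+1}=Pw_j+\theta_js_je$, so

$$s_k=1+\sum_{j<k}\theta_js_j\,d^\top P^{k-1-j}e.$$

Let $\mu_k=\mu P_0\cdots P_{k-1}$. Then $\mu_{j+1}=\mu_jP+\theta_j\mu_j(x_0)d^\top$. Since $\mu P=\mu$,

$$\mu_k(x_0)=\mu(x_0)+\sum_{j<k}\theta_j\mu_j(x_0)\,d^\top P^{k-1-j}e.$$

Thus $s_k$ and $\mu_k(x_0)/\mu(x_0)$ solve the same triangular system. ∎

### C.2 Proof of Theorem 4.1

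**Contraction.** We first give the standard span-contraction argument (compare [7]). Let $p_0>0$ be the smallest transition probability, write $\mathrm{sp}(V)=\max V-\min V$, and set

$$q_\beta(x,a;V)=r(x,a)+\mathrm{EntRM}_\beta[V(X')].$$

This function is analytic in $(\beta,V)$, including at $\beta=0$. We extend $V_k$ to all real $\beta$ by $V_0=0$ and $V_{k+1}(x)=\max_aq_\beta(x,a;V_k)$. The gradient of $q_\beta$ in $V$ is the tilted row

$$\tilde p(y\mid x,a)=\frac{p(y\mid x,a)e^{\beta V(y)}}{\sum_zp(z\mid x,a)e^{\beta V(z)}}\ \ge\ p_0\frac{e^{\beta V(y)}}{\sum_ze^{\beta V(z)}}.$$

All these rows share a component of mass $p_0$. Any matrix formed from them therefore contracts the span by the factor $1-p_0$. Integrating along segments gives the same contraction for the Bellman operator, and for the operator of each decision rule $f:\mathcal X\to\mathcal A$.

Normalize their fixed points modulo constants, $v_\beta$ and $v^f_\beta$, to vanish at a given state. Contraction shows that $v_\beta$ is continuous, that $\mathrm{sp}(V_k)\le2/p_0$, and that $\mathrm{sp}(V_k-v_\beta)\to0$ uniformly in $\beta$. The vector $v_\beta^f$ and its gain $g_\beta^f$ are analytic by the implicit function theorem, because $\mathrm{Id}-P$ is invertible modulo constants for each tilted matrix $P$.

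**Generic rewards.** For $a\ne f(x)$, define

$$\Delta^f_{x,a}(\beta)=q_\beta(x,a;v_\beta^f)-q_\beta(x,f(x);v_\beta^f).$$

This is $r(x,a)$ plus an analytic function that depends only on the rewards used by $f$. Fix those rewards. An analytic function on $\mathbb R$ has countably many critical values, so all but countably many choices of $r(x,a)$ give only simple zeros. For each such choice, all but countably many values of another reward $r(x',a')$ not used by $f$ avoid a common zero with $\Delta^f_{x',a'}$.

By Fubini's theorem, almost every $r$ has the following properties:

- for each $f$, the functions $\Delta^f_{x,a}$ have only simple zeros, and no two of them vanish together;
- the rewards at each state are distinct.

Fix such an $r$. For $\beta<0$,

$$\min V\le\mathrm{EntRM}_\beta[V(X')]\le\min V+\frac{\log(1/p_0)}{|\beta|}.$$

Hence there is $L$ such that, for $\beta<-L$, the action with the largest reward is the unique greedy action for every $V$. This range has no ties and no breakpoints. Each long-run tie in $[-L,0]$ is a zero of some $\Delta^f_{x,a}$, so $K$ is finite.

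**Localization.** Fix $\beta_0\in[-L,0]$ and a rule $f$ that is greedy for $v_{\beta_0}$. Then $v^f_{\beta_0}=v_{\beta_0}$. There are a bounded open interval $U\ni\beta_0$ and an integer $k_0$ such that, for $\beta\in U$ and $k\ge k_0$, every action greedy for $V_k$ is also a maximizer in (3) at $\beta_0$.

Each $V_k$ has finitely many nonanalytic points in $U$. If $\beta_0$ is not a tie, the steps $k\ge k_0$ all use $f$ and create no new ones. So $U$ contains $O(1)$ breakpoints.

If $\beta_0$ is a tie, exactly one pair $(x_0,b)$ with $b\ne f(x_0)$ is tied, and

$$\gamma=(\Delta^f_{x_0,b})'(\beta_0)\ne0.$$

We show that, after shrinking $U$, the advantage

$$\sigma_k(\beta)=q_\beta(x_0,b;V_k)-q_\beta(x_0,f(x_0);V_k)$$

is strictly monotone on $U$ for all large $k$.

**Monotonicity.** Dots denote derivatives in $\beta$. Consider $\beta\in U$ at which $V_0,\dots,V_k$ are differentiable, which excludes finitely many points. For $j<k$ and any greedy action $a$,

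$$\dot V_{j+1}(x)=c_j(x,a)+\sum_y\tilde p_j(y\mid x,a)\dot V_j(y). \tag{12}$$

Here $c_j=\partial_\beta q_\beta$ and $\tilde p_j$ are evaluated at $(\beta,V_j)$. Both are unchanged when a constant is added to $V_j$. The $c_j$ are therefore uniformly bounded, and contraction gives a uniform bound on $\mathrm{sp}(\dot V_j)$.

Given $\eta>0$, shrink $U$ and increase $k_0$ so that, for $j\ge k_0$, the coefficients of (12) are within $\eta$ of their values at $(\beta_0,v_{\beta_0})$. At that point, let $P$ be the tilted matrix of $f$, and let $P+ed^\top$ be the matrix obtained by using $b$ at $x_0$. Set $\theta_j=1$ if $\sigma_j(\beta)>0$, and $\theta_j=0$ otherwise.

Put $u_j=\dot V_j-\dot v^f_{\beta_0}$. Subtracting the differentiated fixed-point equation of $f$ from (12) gives

$$u_{j+1}=(P+\theta_jed^\top)u_j+\gamma\theta_je+\dot g^f_{\beta_0}\mathbf 1+O(\eta)\qquad(k_0\le j<k),$$

$$\dot\sigma_k=\gamma+d^\top u_k+O(\eta).$$

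The implied constants do not depend on $j,k,\beta$ or $\eta$. This uses the bound on $\mathrm{sp}(\dot V_j)$ and the fact that all tilted rows sum to one.

Let $w_j$ be the sequence of Lemma 4.2 for these $\theta_j$, started at $w_{k_0}=0$. By contraction,

$$\mathrm{sp}(u_k-\gamma w_k)=O\bigl(\eta+(1-p_0)^{k-k_0}\bigr).$$

Since $d^\top\mathbf 1=0$,

$$\dot\sigma_k=\gamma(1+d^\top w_k)+O\bigl(\eta+(1-p_0)^{k-k_0}\bigr).$$

By Lemma 4.2, $1+d^\top w_k$ is at least the smallest entry of $P$ and $P+ed^\top$, whatever the $\theta_j$. Choose $\eta$ small and then $k_1$ large. For $k\ge k_1$, the derivative $\dot\sigma_k$ has the sign of $\gamma$ at all but finitely many points of $U$. As $\sigma_k$ is continuous, it is strictly monotone.

**Counting.** For $k\ge k_1$, the function $V_{k+1}$ is analytic wherever $V_k$ is analytic and $\sigma_k\ne0$. Each such step adds at most one nonanalytic point in $U$. Thus $U$ contains at most $H+O(1)$ breakpoints.

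Cover $[-L,0]$ by finitely many of the intervals $U$, with distinct base points $\beta_0$. At most $K$ of them are based at ties, so $B(H)\le KH+O(1)$. ∎
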